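\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Krylov on Average, by Pythagoras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Sch\"afer showed that, when the steps of a Krylov method decrease in
length, their adaptively subsampled (AS) estimator has the least variance among
Russian Roulette truncations with a given average number of iterations. We
prove this from the Pythagorean theorem and the bias--variance identity. The
idea is to measure errors from the vector that the AS estimator returns when it
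runs to the end. Seen from there, each omitted iteration contributes at least a
fixed amount to the squared error, and each iteration omitted by the AS
estimator contributes exactly that amount. No variance is computed and no
function is minimized. The same lines give uniqueness, and optimality among all
unbiased estimators that lie in the Krylov subspace built so far.
\end{abstract}

\section{Introduction}

\subsection*{The problem}
Stopping a Krylov solver early saves work but leaves a systematic error, which
can accumulate when the solver is called inside an outer loop. Stopping at a
random time allows this error to be removed on average. The question is how to
distribute the stopping time so that a given average cost yields the smallest
variance.

\paragraph{Randomized truncation estimators}
of Russian Roulette type divide each computed step by the probability of
reaching it \cite{McLeish,RheeGlynn}. RR-CG \cite{RRCG} applies this to the
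conjugate gradient method with a distribution fixed in advance. The AS
estimator of Luo and Sch\"afer \cite{LS} builds the distribution from the step
lengths as they are computed. Their main theorem says that it is optimal when
these lengths decrease.

\subsection*{Existing methods}
The proof in \cite{LS} differentiates a Lagrangian in the truncation
probabilities and solves the KKT system. It needs a lemma on the support of the
solution, and a compactness argument to pass from stationarity to optimality.

The simplest earlier argument that we know comes from the sampling literature.
One computes the variance and the cost of an arbitrary Russian Roulette
estimator in terms of its survival probabilities, and adds a multiple of the
cost to the variance. One then minimizes each resulting term
$a^2/q+\lambda q$ over $0<q\le1$, and checks that the minimizers decrease. Cui,
Fu, Peng and Zhu \cite[Lemma~1 and Theorem~1]{CFPZ} do this in continuous time,
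and their argument transfers to the Krylov setting. The resulting probabilities
are those of threshold sampling \cite{DLT}. Beatson and Adams
\cite[Theorem~5.3]{BA} show by a separate Lagrangian computation that the
Russian Roulette weights are the best weights for uncorrelated terms. Without
monotonicity, optimal distributions are found offline by dynamic programming
\cite{RheeGlynn} or by convex hulls \cite{Kahale}.

\subsection*{Our approach: moving the center}
Two estimators with the same mean can be compared through their mean squared
distances from any fixed point. We choose a point for which the comparison can
be made outcome by outcome, by counting omitted steps.

Moving the center is not our idea. It is the duality bound of Benzing et al.\
\cite{Benzing} for unbiased matrix approximation of fixed rank. We follow the
presentation of Barnes, Cameron and Howard \cite[Section~3]{BCH}, who raise the
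small singular values to a common level and apply the Eckart--Young theorem.
Our observation is that, for nested Krylov subspaces, the analogous center
gives a bound that is \emph{affine in the number of iterations}. A constraint
on the average number is then handled by taking an expectation.

\subsection*{Summary of contributions}
We prove the optimality theorem of \cite{LS} for every budget and for all the
methods considered there (Theorem~\ref{thm:main}). Compared with the termwise
argument above, the proof dispenses with the variance formula, the change of
variables in the optimization problem, and the scalar minimization. It uses
only the mean of a competitor and the subspace that contains it, so it also
covers competitors with arbitrary, even random, weights.
Section~\ref{sec:without}, which the main proof does not need, recovers the
impossibility result of \cite{LS} by the same argument.

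\section{Our Method}

\subsection{Suitable Krylov subspace methods}
Let $x^*$ solve $Ax=b$, and translate so that the initial guess is $x_0=0$. For
the conjugate gradient method (CG), let $\|v\|^2=v^{\top}Av$. For the conjugate
residual method (CR) and GMRES, let $\|v\|=\|Av\|_2$. In the corresponding
inner product, the iterate $x_j$ is the orthogonal projection of $x^*$ onto the
Krylov subspace $\K_j$ \cite{Saad}. Hence the steps $d_k=x_{k+1}-x_k$ are
mutually orthogonal.

Let $N$ be the number of steps taken to reach $x^*$, and write $a_k=\|d_k\|$.
This is the quantity $\alpha_k\|q_k\|$ of \cite{LS}. The steps are assumed to
be nonzero, so that
\[
  x^*=\sum_{k<N}d_k,\qquad \K_j=\operatorname{span}\{d_k:k<j\}.
\]
The method has \emph{diminishing returns} if $a_0>a_1>\dots>a_{N-1}>0$.

\subsection{The optimization problem}
Let $T\in\{0,\dots,N\}$ be the random number of steps performed, with
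distribution $\PP$. Step $k$ is performed with probability
$\QQ(k)=\Pr(T>k)$. We require $\PP(N)>0$, since otherwise the last step is
never taken and the output is biased. The Russian Roulette estimator returns
$\bar x_T$, where
\begin{equation}\label{eq:rr}
  \bar x_j=\sum_{k<j}\frac{d_k}{\QQ(k)} .
\end{equation}
It is unbiased, because the coefficient of each $d_k$ in $\bar x_T$ has mean
one. For a random vector $X$ with mean $x^*$, write $\Var X=\E\|X-x^*\|^2$.
Given $0<C\le N$, the problem of \cite[Section~2.2]{LS} is
\begin{equation}\label{eq:problem}
  \min_{\PP}\ \sum_{j=0}^{N}\PP(j)\,\|\bar x_j-x^*\|^2
  \qquad\text{subject to}\qquad \sum_{j=0}^N j\,\PP(j)=C,
\end{equation}
that is, to minimize $\Var\bar x_T$ subject to $\E T=C$.

\subsection{Solving the optimization problem}
Throughout this subsection we assume diminishing returns. We first recall the
estimator and read off its survival probabilities.

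\begin{definition}[{\cite[Section~2.3]{LS}}]\label{def:as}
For $\eta\in(-1,N-1)$, put $n=\lfloor\eta\rfloor$ and $\sigma=\eta-n$. Let
$s=\sigma$ if $n=-1$, and $s=\sigma+(1-\sigma)a_{n+1}/a_n$ otherwise. With
$a_N=0$, the \emph{AS estimator} is the Russian Roulette estimator with
\[
  \PP(j)=
  \begin{cases}
    0, & j\le n,\\
    1-s, & j=n+1,\\
    s\,(a_{j-1}-a_j)/a_{n+1}, & n+1<j\le N.
  \end{cases}
\]
The endpoint $\eta=N-1$ stands for the untruncated method, $\PP(N)=1$.
\end{definition}

\begin{lemma}\label{lem:as}
For each $C\in(0,N]$, exactly one $\eta$ gives an average of $C$ iterations.
For some $t>0$, its survival probabilities are
\begin{equation}\label{eq:survival}
  \QQ(k)=\min\{1,a_k/t\},\qquad 0\le k<N.
\end{equation}
\end{lemma}

\begin{proof}
For $\eta=N-1$ take $t=a_{N-1}$. Otherwise take $t=a_{n+1}/s$, so that
\[
  \frac1t=\frac{1-\sigma}{a_n}+\frac{\sigma}{a_{n+1}},
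  \qquad\text{where } a_{-1}=\infty .
\]
Then $a_n\ge t\ge a_{n+1}$. For $k\le n$ we have $\QQ(k)=1$, and for $k>n$ the
sum $\sum_{j>k}\PP(j)$ telescopes to $a_k/t$. This is \eqref{eq:survival}. As
$\eta$ increases, $1/t$ interpolates linearly between the values
$0<1/a_0<\dots<1/a_{N-1}$. Hence the average $\sum_k\QQ(k)$ increases
continuously and strictly from $0$ to $N$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume diminishing returns and let $0<C\le N$. Let $X_{\mathrm{AS}}$ be the
output of the AS estimator with an average of $C$ iterations. If a random
integer $T\in\{0,\dots,N\}$ and a random vector $X$ satisfy
\[
  X\in\K_T,\qquad \E X=x^*,\qquad \E T\le C,
\]
then $\Var X\ge\Var X_{\mathrm{AS}}$. Equality forces $T$ to have the AS
distribution. In particular, the AS distribution is the unique minimizer of
\eqref{eq:problem}.
\end{theorem}

\begin{proof}
Let $\PP$, $\QQ$ and $\bar x_j$ be those of the AS estimator, and put
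$y=\bar x_N$. By \eqref{eq:survival}, the reweighted step $d_k/\QQ(k)$ has
length $\max\{a_k,t\}$. This is at least $t$, and it is exactly $t$ if the AS
estimator can omit the step, that is, if $\QQ(k)<1$. Since $y-\bar x_j$ is the
sum of the last $N-j$ reweighted steps, Pythagoras gives
\begin{equation}\label{eq:count}
  \|\bar x_j-y\|^2\ge t^2(N-j)\quad\text{for all }j,
  \qquad\text{with equality if }\PP(j)>0 .
\end{equation}
The point of $\K_T$ nearest to $y$ is $\bar x_T$, so
$\|X-y\|^2\ge t^2(N-T)$. Finally, every random vector $Z$ with mean $x^*$
satisfies $\E\|Z-y\|^2=\Var Z+\|x^*-y\|^2$. Therefore
\begin{align*}
  \Var X-\Var X_{\mathrm{AS}}
  &=\E\|X-y\|^2-\E\|X_{\mathrm{AS}}-y\|^2\\
  &\ge t^2(N-\E T)-t^2(N-C)\ \ge\ 0 .
\end{align*}

If equality holds, then $X$ is almost surely the nearest point $\bar x_T$.
Comparing the coefficients of $d_k$ in $\E X=x^*$ then gives
$\Pr(T>k)=\QQ(k)$ for every $k$.
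\end{proof}

\subsection{Without diminishing returns}\label{sec:without}
The proof of Theorem~\ref{thm:main} used the form of $\PP$ only through
\eqref{eq:count}. Thus, for arbitrary positive step lengths, a distribution
with $\PP(N)>0$ that satisfies \eqref{eq:count} for some $t>0$ is the unique
minimizer of \eqref{eq:problem} for its own budget. This yields an explicit
form of the result of \cite[Section~2.4]{LS} that optimal probabilities cannot
in general be chosen on the fly.

\begin{theorem}\label{thm:impossible}
Let $0\le\ell\le N-3$ and $a_0>\dots>a_{N-2}>0$. There are two positive values
of $a_{N-1}$ such that, for every budget, the minimizer of \eqref{eq:problem}
satisfies:
\begin{enumerate}
\item[(i)] for the first value, $\PP(\ell)>0$ implies $\PP(\ell+1)>0$;
\item[(ii)] for the second value, $\PP(\ell+1)=0$.
\end{enumerate}
Both sequences occur in CG. Hence a rule that has chosen $\PP(\ell)>0$ cannot
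always choose $\PP(\ell+1)$ optimally, even after seeing every step length but
the last.
\end{theorem}

\begin{proof}
For (i), take $0<a_{N-1}<a_{N-2}$. The minimizer is given by
\eqref{eq:survival}, and $\QQ(\ell)<1$ implies $\QQ(\ell+1)<\QQ(\ell)$.

For (ii), choose $a_{N-1}>0$ so that $\sum_{k\ge\ell}a_k^2=(N-\ell)a_\ell^2$.
For $t\ge a_\ell$, put
\[
  \QQ(k)=\min\{1,\ a_{\min\{k,\ell\}}/t\}.
\]
These survival probabilities realize every budget in $(0,N]$ as $t$ varies, and
they give $\PP(j)=0$ for $\ell<j<N$. It remains to check \eqref{eq:count},
which is trivial for $j=N$. The reweighted steps with $k\ge\ell$ have lengths
$t\,a_k/a_\ell$. Their squares sum to $t^2(N-\ell)$, and all but the last are
at most $t^2$. This gives equality for $j=\ell$ and the inequality for
$\ell<j<N$. The reweighted steps with $k<\ell$ have lengths $\max\{a_k,t\}$, so
the case $j<\ell$ follows as in Theorem~\ref{thm:main}.

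That CG can produce any positive step lengths is classical \cite{HS}, and we
give the construction. Let $e_0,\dots,e_{N-1}$ be the standard basis, put
$e_N=0$, and take $b=e_0$ and the positive definite matrix
\[
  A=\sum_{k<N}a_k^{-2}(e_k-e_{k+1})(e_k-e_{k+1})^{\top}.
\]
By induction, CG has residuals $e_k$, search directions $p_k=e_0+\dots+e_k$
with $Ap_k=a_k^{-2}(e_k-e_{k+1})$, and steps $d_k=a_k^2p_k$. Thus
$\|d_k\|=a_k$.
\end{proof}

\section{Conclusions}
The AS estimator stretches every short step to a common length $t$ and omits
only steps of that length. Measured from the end of the stretched path, a
vector built from $T$ iterations has squared error at least $t^2(N-T)$, and the
AS estimator attains this bound in every outcome. Averaging gives the
optimality theorem of Luo and Sch\"afer. The choice of $t$, or equivalently of
$\eta$, serves only to match the budget.

\end{document}
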